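# The Sharp Metric Entropy of Iterated Geodesic Convex Combinations in Hadamard Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S(X)$ be the set of iterated geodesic convex combinations of points of $X$, with repetitions allowed. In a Hadamard manifold of constant curvature $-1$, this set is a triangle when $X$ has three points. In this paper we determine how large it can become when the curvature is only bounded above. For every $m\ge3$ we construct an $m$-point set $X$ of diameter at most $1$, in an infinite dimensional complete CAT($-1$) space, such that the logarithm of the $\varepsilon$-covering number of $S(X)$ is at least $c\,\varepsilon^{-2}\log m$ for all $0<\varepsilon\le\varepsilon_0$. Here $c,\varepsilon_0>0$ are absolute constants. This order is optimal: the upper bound $\lceil 2\varepsilon^{-2}\rceil\log m$ holds for every $m$-point set of diameter at most $1$ in every CAT(0) space. The lower bound is also attained in finite dimensional Hadamard manifolds of curvature at most $-1$, which depend on $m$ and $\varepsilon$.

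**Key Words and Phrases:** Hadamard manifold, CAT(0) space, convex hull, inductive mean, metric entropy.

**2010 Mathematics Subject Classifications:** 53C23, 52A55, 41A46

## 1. Introduction

Compactness of convex hulls is what reduces many noncompact existence problems to compact ones. Rahimi, Farajzadeh and Vaezpour [14] used it to carry Fan's 1984 KKM theorem [4] to finite dimensional Hadamard manifolds of constant curvature $-1$. Their tool is the iterated convex combination $D(x_1,\dots,x_n;t_1,\dots,t_n)$, also known as the weighted inductive mean [9, 15]. It is formed by starting at $x_1$ and moving along geodesics towards $x_2,\dots,x_n$ in turn. A set $X=\{x_1,\dots,x_m\}$ then determines three sets
$$D(x_1,\dots,x_m)\subseteq S(X)\subseteq co(X).$$
The first uses each point once and in the given order, the second allows arbitrary sequences of points of $X$, and the third is the convex hull. In constant curvature $-1$ they coincide [14, Proposition 9 and Lemma 6]. The compactness theorem [14, Theorem 3] is obtained by working with $S(X)$.

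Outside constant curvature the largest of the three sets behaves badly. Lytchak and Petrunin [11] showed that the convex hull of three points in a Riemannian manifold need not be closed. In 2026 Goodwin [5] answered a question of Gromov [6] by finding a finite set with noncompact closed convex hull in a Hadamard space, and three points suffice [5, 10]. On the other hand, the barycenters of measures on a finite set form a Lipschitz image of a simplex [15]. Carathéodory theorems and sparse approximations for barycenters are given in [2]. These results do not determine the size of the middle set $S(X)$.

We measure size by the covering number $N(\cdot,\varepsilon)$. For $m$ points of diameter at most $1$ in a Hilbert space, Maurey's sampling argument [13] gives $\log N(co(X),\varepsilon)=O(\varepsilon^{-2}\log m)$. In a Hilbert space this order can be attained only if $m$ grows as $\varepsilon\to0$, because the hull has dimension less than $m$.

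We show that under an upper curvature bound Maurey's estimate is sharp for every fixed $m\ge3$. There is a single $m$-point set $X$ of diameter at most $1$ in a complete CAT($-1$) space for which
$$c\,\varepsilon^{-2}\log m\ \le\ \log N(S(X),\varepsilon)\ \le\ \lceil2\varepsilon^{-2}\rceil\log m\qquad(0<\varepsilon\le\varepsilon_0),$$
with absolute constants $c,\varepsilon_0>0$. The upper bound holds for all such sets in all CAT(0) spaces. Thus the compactness theorem of [14] extends to every Hadamard space as a statement about the closure of $S(X)$, and our example shows the exact quantitative limit of this extension for finite sets. The space consists of two copies of infinite dimensional hyperbolic space glued along a convex cone. We know of no earlier finite set for which $N(S(X),\varepsilon)$ was shown to grow faster than a power of $1/\varepsilon$.

The upper bound is a short adaptation of Maurey's argument and of Sturm's proof of the law of large numbers [15]. The example is the main contribution. It reduces the problem to alternating translations with projections onto a convex set, as in Moreau's catching-up scheme [12]. It also borrows two devices from the theory of alternating projections: turning a vector with little loss by many projections (see Kopecká and Müller [8]), and building a cone around a prescribed trajectory (see Hundal [7]). The new point is that one cone lets us write any word of length $n$ into $n$ orthogonal coordinates at total cost $O(n)$.

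Section 2 collects definitions and known facts. Section 3 begins with the upper bound and then constructs the example. It ends with the version for Hadamard manifolds and an application to general geodesic constructions.

## 2. Preliminaries

We refer to [3] for CAT($\kappa$) spaces. Every CAT($-1$) space and every Hadamard manifold is CAT(0). A Hadamard space is a complete CAT(0) space.

Let $(Y,d)$ be a CAT(0) space. For $x,y\in Y$ and $t\in[0,1]$, let $\gamma(x,y;t)$ be the point of the geodesic $[x,y]$ at distance $t\,d(x,y)$ from $y$.

**Proposition 1.** *[3, 15]. For all points of $Y$ and all $t\in[0,1]$,*
$$d^2(z,\gamma(x,y;t))\le t\,d^2(z,x)+(1-t)\,d^2(z,y)-t(1-t)\,d^2(x,y),\tag{1}$$
$$d(\gamma(x,y;t),\gamma(x',y';t))\le t\,d(x,x')+(1-t)\,d(y,y').\tag{2}$$

In particular, balls are convex, so a set and its convex hull have the same diameter.

**Definition 1.** *[14]. Put $D(x_1;1)=x_1$. For nonnegative weights with sum $1$ and $t_n<1$, put*
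$$D(x_1,\dots,x_n;t_1,\dots,t_n)=\gamma\Big(x_n,\,D\big(x_1,\dots,x_{n-1};\tfrac{t_1}{1-t_n},\dots,\tfrac{t_{n-1}}{1-t_n}\big);\,t_n\Big).$$
*If $t_n=1$, the value is $x_n$. The set of these points over all weights is $D(x_1,\dots,x_n)$. The union of these sets over all finite sequences in $X$ is $S(X)$.*

Equivalently, $S(X)$ is the smallest set that contains $X$ and contains $[y,x]$ whenever it contains $y$ and $x\in X$.

**Definition 2.** *For $A\subseteq Y$, $N(A,\varepsilon)$ is the least number of closed balls of radius $\varepsilon$ in $Y$ that cover $A$. Its logarithm is the metric entropy of $A$.*

Let $E$ be a real Hilbert space with open unit ball $\mathbb B$. The Klein metric $d_H$ on $\mathbb B$ is given by
$$\cosh d_H(x,y)=\frac{1-\langle x,y\rangle}{\sqrt{(1-|x|^2)(1-|y|^2)}}.\tag{3}$$
It is complete and CAT($-1$), and its geodesics are the straight segments. Moreover $d_H(x,y)\ge|x-y|$ and $d_H(0,x)=\operatorname{artanh}|x|$. We use the following case of Reshetnyak's gluing theorem.

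**Proposition 2.** *[3, Theorem II.11.1]. Let $K\subseteq E$ be a closed convex cone. Glue $\mathbb B$ to a second copy $\mathbb B'$ along $K\cap\mathbb B$. The resulting space $Y_K$ is complete and CAT($-1$), and it contains both copies isometrically. If $x,y\in\mathbb B$ and $y'$ is the copy of $y$ in $\mathbb B'$, then*
$$d(x,y')=\inf_{k\in K\cap\mathbb B}\big(d_H(x,k)+d_H(k,y)\big).\tag{4}$$

We write $K^\circ=\{r\in E:\langle r,k\rangle\le0\text{ for all }k\in K\}$ for the polar cone.

**Proposition 3.** *[1, Section 7]. Let $(H^N,g)$ be hyperbolic space, and let $\psi>0$ be a smooth function on it with $\operatorname{Hess}\psi\ge\psi g$. Then $H^N\times\mathbb R$, with the metric $g+\psi^2d\theta^2$, is a Hadamard manifold of sectional curvature at most $-1$.*

Indeed, a warped product of complete manifolds is complete. Each tangent plane has an orthonormal basis $x+v,\ y$ with $x,y$ horizontal and $v$ vertical. By the formula in [1], its curvature is $-|x|^2-|v|^2\operatorname{Hess}\psi(y,y)/\psi\le-1$.

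## 3. Main results

We start with the estimate against which the example is to be measured.

**Theorem 1.** *Let $x_1,\dots,x_n$ be points of a CAT(0) space with pairwise distances at most $\Delta$, and let $y\in D(x_1,\dots,x_n)$. For every $k\ge1$ there are indices $i_1\le\dots\le i_k$ such that*
$$d\big(y,\,D(x_{i_1},\dots,x_{i_k};\tfrac1k,\dots,\tfrac1k)\big)\le\Delta\sqrt{2/k}.$$

*Proof.* We may delete points of weight zero, so let the weights $t_i$ of $y$ be positive. Put $s_0=0$, $s_i=k(t_1+\dots+t_i)$ and $y(0)=x_1$. For $s\in(s_{i-1},s_i]$ define
$$\xi(s)=x_i,\qquad y(s)=\gamma\big(x_i,y(s_{i-1});1-s_{i-1}/s\big).$$
Then $y(k)=y$, and the curve $y(\cdot)$ has speed at most $\Delta/s$ at time $s$.

For $s_{i-1}\le r<s\le s_i$ we have $y(s)=\gamma(x_i,y(r);1-r/s)$ and
$$\int_r^s d^2(x_i,y(\sigma))\,d\sigma=\frac{r(s-r)}s\,d^2(x_i,y(r)).$$
Hence (1) gives, for every point $z$,
$$s\,d^2(z,y(s))-r\,d^2(z,y(r))\le\int_r^s\big[d^2(z,\xi(\sigma))-d^2(y(\sigma),\xi(\sigma))\big]\,d\sigma.\tag{5}$$
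By addition, (5) holds for all $0\le r<s\le k$.

We construct points $z_j$ with $j^2d^2(y(j),z_j)\le2j\Delta^2$, beginning with $z_1=\xi(1)$. Let $2\le j\le k$ and $z=z_{j-1}$. For $\sigma\in(j-1,j]$ put $z^\sigma=\gamma(\xi(\sigma),z;1/j)$. By (1),
$$j^2d^2(y(j),z^\sigma)\le j\,d^2(y(j),\xi(\sigma))+j(j-1)\,d^2(y(j),z)-(j-1)\,d^2(z,\xi(\sigma)).$$
Integrate over $\sigma$, and estimate the middle term by (5) with $r=j-1$ and $s=j$. The terms $d^2(z,\xi(\sigma))$ cancel, leaving
$$j^2\!\int_{j-1}^j\! d^2(y(j),z^\sigma)\,d\sigma\le(j-1)^2d^2(y(j-1),z)+\int_{j-1}^j\!\big[j\,d^2(y(j),\xi(\sigma))-(j-1)\,d^2(y(\sigma),\xi(\sigma))\big]d\sigma.$$
Since $d(y(j),y(\sigma))\le\Delta(j-\sigma)/(j-1)$, the last integrand is at most $\Delta^2+2\Delta^2(j-\sigma)$. Its integral is therefore at most $2\Delta^2$, and some $z^\sigma$ can be taken as $z_j$. The point $z_k$ has the required form. ◄

**Corollary 1.** *Let $X=\{x_1,\dots,x_m\}$ have diameter at most $1$ in a CAT(0) space, let $\varepsilon>0$, and put $k=\lceil2\varepsilon^{-2}\rceil$. Then*
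$$N(D(x_1,\dots,x_m),\varepsilon)\le(k+1)^{m-1},\qquad N(S(X),\varepsilon)\le m^k.$$
*Moreover, for every compact subset $X$ of a Hadamard space, the closure of $S(X)$ is compact.*

*Proof.* For the two bounds, count the nondecreasing sequences, and all sequences, of length $k$ in $\{1,\dots,m\}$. Now let $X$ be compact, and let $X_0$ be a finite $\varepsilon$-net of $X$. By (2) and induction, every point of $S(X)$ is within $\varepsilon$ of $S(X_0)$. The latter set is totally bounded by Theorem 1. As $\varepsilon$ is arbitrary, $S(X)$ is totally bounded. ◄

### 3.1. An extremal example of curvature at most $-1$

In the next two lemmas, $K$ is a closed convex cone in a Hilbert space $E$, and $a$ is a vector orthogonal to $K$ with $|a|=1/8$. Also, $Z\subset E$ is a finite set of vectors of norm at most $3$. We consider
$$X=\{x/8:x\in Z\}\cup\{a'\}\subset Y_K,\tag{6}$$
where the points $x/8$ lie in $\mathbb B$ and $a'$ lies in $\mathbb B'$. Its diameter is at most $2\operatorname{artanh}(3/8)<1$.

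The first lemma says that moving towards $a'$ performs the projection onto $K$, up to a scalar factor.

**Lemma 1.** *Let $x=p+r\in\mathbb B$, where $p\in K$, $r\in K^\circ$ and $\langle p,r\rangle=0$. Then the geodesic $[x,a']$ passes through $p/(1+8|r|)$.*

*Proof.* We may assume $r\ne0$. Put $\bar a=-r/(8|r|)$, so that $|\bar a|=|a|$. For $k\in K\cap\mathbb B$ we have $\langle k,\bar a\rangle\ge0=\langle k,a\rangle$, and so $d_H(k,\bar a)\le d_H(k,a)$ by (3). It follows from (4) that $d(x,a')\ge d_H(x,\bar a)$.

The point
$$k_0=\frac{p}{1+8|r|}=\frac{x+8|r|\bar a}{1+8|r|}$$
belongs to $K$, lies on the segment from $x$ to $\bar a$, and is orthogonal to $\bar a$. Hence $d_H(k_0,a)=d_H(k_0,\bar a)$, and
$$d(x,k_0)+d(k_0,a')=d_H(x,\bar a)\le d(x,a').$$
Thus $k_0\in[x,a']$. ◄

**Definition 3.** *Let $P,P'\in K$. We say that $P'$ follows from $P$ by a step of cost $\beta>0$ if*
$$P+v=P'+R,\qquad R\in K^\circ,\qquad\langle R,P'\rangle=0,$$
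*where $v=\sum_{x\in Z}\beta_xx$ with $\beta_x\ge0$ and $\sum\beta_x=\beta$.*

**Lemma 2.** *If $P$ is reached from $0$ by finitely many steps of total cost $C>0$, then $P/L\in S(X)$ for some $0<L\le32C$.*

*Proof.* Let $\mu$ be the sum of $\beta+|R|$ over the steps made so far. We show by induction that $P/(8\mu)\in S(X)$.

Consider the next step $P+v=P'+R$. The point $(P+\beta_xx)/(8(\mu+\beta_x))$ lies on the segment from $P/(8\mu)$ to $x/8$. Using the elements of $Z$ one after another, we obtain
$$\frac{P'+R}{8(\mu+\beta)}=\frac{P+v}{8(\mu+\beta)}\in S(X).$$
This also holds at the first step, where $P=0$ and $\mu=0$, because the point is then a convex combination of the points $x/8$. Lemma 1 now gives $P'/(8(\mu+\beta+|R|))\in S(X)$, which completes the induction.

Finally, $|R|^2=\langle R,P+v\rangle\le\langle R,v\rangle$, so $|R|\le|v|\le3\beta$. Hence $\mu\le4C$ at the end. ◄

We next describe how projections can write down a word. Fix $m\ge3$ and put $q=m-1$. Let
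$$H_j=(\mathbb R^q)^{2^{8j}}\quad(j\ge0),\qquad H=\bigoplus_{j\ge0}H_j,$$
where the sum is a Hilbert sum. Let $f_1,\dots,f_q$ be the standard basis of $H_0=\mathbb R^q$. Write $z^{(j)}$ for the $H_j$-component of $z\in H$. We regard $H_{j+1}$ as $256$ consecutive copies of $H_j$, and write $z^{(j+1,\sigma)}\in H_j$ for the $\sigma$-th block of $z^{(j+1)}$.

Define closed affine subspaces $V_i\subseteq H$ as follows. For $i=1,2$ let $V_i=\{z:z^{(0)}=f_i\}$. For $3\le i\le512$ let $V_i=H$. Put $Q_j=2^{j+1}$. Every integer $i>512$ can be written uniquely as
$$i=(255+\sigma)Q_j+r,\qquad j\ge0,\quad1\le\sigma\le256,\quad1\le r\le Q_j,$$
and then $2^{j+9}<i\le2^{j+10}$. We call $j$ the level of $i$, and set
$$V_i=\Big\{z:\ \cos\frac{\pi r}{2Q_j}\;z^{(j+1,\sigma)}=\sin\frac{\pi r}{2Q_j}\;z^{(j)}\Big\}.$$

**Definition 4.** *There are two kinds of instructions acting on $z\in H$.*

- *A load of the letter $l\in\{1,\dots,q\}$ adds $\alpha f_l$ to $z$, for some amplitude $\alpha\in[1/2,1]$. Its index is $\min(l,3)$.*
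- *A projection of index $i>512$ replaces $z$ by its orthogonal projection onto $V_i$.*

*The transfer $(j,\sigma)$ is the sequence of projections with indices $(255+\sigma)Q_j+r$, for $r=1,\dots,Q_j$.*

*For a word $w$ of length $2^{8j}$ over $\{1,\dots,q\}$, the program $\Pi(w)$ is defined recursively. A word of length $1$ is loaded. A word of length $2^{8(j+1)}$ is cut into consecutive subwords $w^1,\dots,w^{256}$ of equal length. For $\sigma=1,\dots,256$, one executes $\Pi(w^\sigma)$ and then the transfer $(j,\sigma)$.*

**Lemma 3.** *Let $w=w_1\dots w_n$ with $n=2^{8J}$. Execute $\Pi(w)$ from $z=0$, with any amplitudes in $[1/2,1]$. Then:*

*(i) $z^{(0)}=0$ before every load. At all times $|z^{(j)}|\le2^{4j}$ for $j\le J$, and $z^{(j)}=0$ for $j>J$.*

*(ii) At the end $z^{(J)}=(\omega_1f_{w_1},\dots,\omega_nf_{w_n})$, with every $\omega_s\ge1/24$.*

*(iii) The indices $i_1,\dots,i_T$ of the instructions satisfy $i_t\le2^{J+9}$ and $\sum_ti_t^6\le2^{63}n$.*

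*Proof.* Suppose that the transfer $(j,\sigma)$ starts with $(z^{(j)},z^{(j+1,\sigma)})=(y,0)$, and put $\theta=\pi/(2Q_j)$. After $r$ projections this pair equals
$$\cos^r\!\theta\,\big(\cos(r\theta)\,y,\ \sin(r\theta)\,y\big),$$
and no other coordinate has changed. The transfer therefore ends with $(0,\kappa_jy)$, where $\kappa_j=\cos^{Q_j}\theta$. Since $-\log\cos\theta\le\theta^2$ on $[0,\pi/4]$, we have $\prod_j\kappa_j\ge e^{-\pi^2/4}>1/12$.

Induction on $j$ now gives the following statement. Let the program of a word of length $2^{8j}$ start with $z^{(0)}=\dots=z^{(j)}=0$. Then it changes only these components, all their $\mathbb R^q$-entries keep norm at most $1$, and every load finds $z^{(0)}=0$. At the end the components below $j$ vanish, and $z^{(j)}$ is $\kappa_0\cdots\kappa_{j-1}$ times the list of loaded vectors. This proves (i) and (ii).

The program contains $n$ loads, and $2^{-8j}n$ transfers of level $j$ for each $j<J$. Hence $i_t\le2^{J+9}$ and
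$$\sum_ti_t^6\le3^6n+\sum_{j\ge0}2^{-8j}n\cdot2^{j+1}\cdot2^{6j+60}\le2^{63}n.$$
◄

It remains to carry out these programs by steps in a single cone. We shall place a bounded part of $V_i$ over the $i$-th vertex of a planar convex polygon, so that a strong push along an outer normal at that vertex selects the $i$-th instruction. An extra coordinate $e_J$, one for each word length, turns this configuration into a cone. It is supplied by the first step and is used up slowly afterwards.

Let $E$ be the orthogonal sum of $H$ and a Hilbert space with orthonormal basis $8a,\ h,\ u,\ e$ and $e_J$ $(J\ge124)$. Put
$$Z=\{e+u-2h,\ e+u+2h\}\cup\{f_l:3\le l\le q\}.$$
The set (6) then has exactly $m$ points. Note that
$$\xi h+\eta(u+e)\ \text{ with }|\xi|\le2\eta\tag{7}$$
is a nonnegative combination of the first two vectors of $Z$, with coefficient sum $\eta$.

The vertices and normals of the polygon are
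$$p_i=5i^4u-4i^5h,\qquad\nu_i=u+h/i\qquad(i\ge1).$$
They satisfy $|p_i|\le7i^5$, $|\nu_i|\le2$ and $\langle\nu_i,p_i\rangle=i^4$. For $l\ne i$,
$$\langle\nu_i,p_i-p_l\rangle=\frac{(l-i)^2(4l^3+3l^2i+2li^2+i^3)}{i}\ge i^2.\tag{8}$$

For $J\ge124$ put
$$n_J=2^{8J},\qquad\tau_J=2^{-J},\qquad A_J=\tfrac12n_J\tau_J=2^{7J-1},\qquad B_J=2^{5J+50},$$
$$W_J=\{k\in H:\ |k^{(j)}|\le2^{4j+1}\text{ for }j\le J,\ \ k^{(j)}=0\text{ for }j>J\}.$$
For $i\le2^{J+9}$ and $k\in W_J$ we have
$$|p_i|+|k|\le7\cdot2^{5J+45}+2^{4J+2}\le B_J/4.\tag{9}$$

From now on, $K$ is the closed convex cone generated by $e$ and by the vectors
$$y_J=e-\tau_Jh-\tau_J^2u+\tfrac12\tau_Je_J,\qquad G(J,i,k)=A_Je_J-B_Ju+p_i+k,$$
where $J\ge124$, $1\le i\le2^{J+9}$ and $k\in V_i\cap W_J$. It is orthogonal to $a$. To verify that a vector lies in $K^\circ$, it suffices to test it on these generators.

**Lemma 4.** *For every $J\ge124$, the vector $n_Jy_J$ follows from $0$ by a step of cost at most $n_J$.*

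*Proof.* Write $\tau=\tau_J$ and $\lambda=1+\tau^2/(4+4\tau^2)$. Put
$$R=\lambda(u-2\tau h)-(\lambda-\tfrac14)\tau^2e-\tfrac12\tau e_J.$$
Then $\langle R,y_J\rangle=0$ and $\langle R,e\rangle<0$. For $J'\ne J$ we have $|\tau-\tau_{J'}|\ge\tau/2$, so
$$\langle R,y_{J'}\rangle=\tfrac14\tau^2-\lambda(\tau-\tau_{J'})^2\le0.$$
For every $J'$, inequality (9) gives $\langle R,G(J',i,k)\rangle\le\lambda(-B_{J'}+2|p_i|)\le0$. Hence $R\in K^\circ$.

By the choice of $\lambda$,
$$y_J+R=-(1+2\lambda)\tau h+(\lambda-\tau^2)(u+e).$$
This has the form (7) with $0<\eta\le1$. Multiplication by $n_J$ finishes the proof. ◄

**Lemma 5.** *Let $J\ge124$, $n=n_J$ and $w\in\{1,\dots,q\}^n$. Some $P\in K$ is reached from $0$ by steps of total cost at most $2^{73}n$ and has $H_J$-component $(\omega_1f_{w_1},\dots,\omega_nf_{w_n})$, with every $\omega_s\ge1/24$.*

*Proof.* Write $A,B,\tau$ for $A_J,B_J,\tau_J$, and note that $B\le n\tau^2$. Let $i_1,\dots,i_T$ be the indices of $\Pi(w)$. Put
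$$\Lambda_1=100(n+i_1^6),\qquad\Lambda_t=100(i_{t-1}^6+i_t^6)\quad(t\ge2).$$
By Lemma 3(iii), $\sum_t\Lambda_t\le2^{71}n$.

*The amplitudes.* Let $\chi_t=1$ if $i_t\in\{1,2\}$, and $\chi_t=0$ otherwise. Put $\alpha_0=1$, and define $\alpha_t$ by the linear equation
$$(\alpha_{t-1}-\alpha_t)A^2=\Lambda_t(B-i_t^4)+\chi_t\alpha_t.\tag{10}$$
Solving for $\alpha_t$ shows inductively that $\alpha_t\le1$. The right side of (10) is therefore at most $\Lambda_tB$, and
$$1-\alpha_t\le2^{71}nB/A^2=2^{123-J}\le\tfrac12.$$
In particular that right side is nonnegative. Thus
$$\tfrac12\le\alpha_t\le1,\qquad0\le\alpha_{t-1}-\alpha_t\le\Lambda_tB/A^2.\tag{11}$$

*The states.* Execute $\Pi(w)$ from $z_0=0$, using the amplitude $\alpha_t$ if the $t$-th instruction is a load. Let $z_t$ be the result after $t$ instructions. For $t\ge1$, Lemma 3(i) and (11) show that $k_t=z_t/\alpha_t$ belongs to $V_{i_t}\cap W_J$.

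Put $\varphi_t=\alpha_tf_l$ if the $t$-th instruction loads a letter $l\ge3$, and $\varphi_t=0$ otherwise. Let $\zeta_t=z_{t-1}+\varphi_t-z_t$. Writing $i=i_t$, we claim that
$$\zeta_t\perp V_i-V_i,\qquad\langle\zeta_t,k_t\rangle=-\chi_t\alpha_t,\qquad|\zeta_t|\le i^4,\qquad|\langle\zeta_t,k-k_t\rangle|\le4i^8\ \ (k\in W_J).\tag{12}$$
There are three cases.

- If $i\in\{1,2\}$, then $\zeta_t=-\alpha_tf_i$ and $k_t^{(0)}=f_i$, which gives (12).
- If $i=3$, then $\zeta_t=0$.
- If $i>512$ has level $j$, then $\zeta_t$ is orthogonal to the linear space $V_i$. It lies in $H_j\oplus H_{j+1}$ and has norm at most $2^{4j+5}$. The component of $k-k_t$ in $H_j\oplus H_{j+1}$ has norm at most $2^{4j+7}$. Since $i>2^{j+9}$, (12) follows.

Let $P_0=ny_J$, which is reached by Lemma 4. For $t\ge1$ define
$$G_t=G(J,i_t,k_t),\qquad P_t=\alpha_tG_t+b_te,\qquad R_t=\Lambda_t\nu_{i_t}+\zeta_t+(\alpha_{t-1}-\alpha_t)Ae_J.$$
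The numbers $b_t>0$ are chosen below. For any such choice $P_t\in K$. By (10) and (12), $\langle R_t,G_t\rangle=0$. Since also $\langle R_t,e\rangle=0$, we get $\langle R_t,P_t\rangle=0$.

*The vectors $R_t$ lie in $K^\circ$.* For $J'\ne J$ we have $\langle R_t,y_{J'}\rangle=\Lambda_t\langle\nu_{i_t},y_{J'}\rangle<0$. By (11),
$$\langle R_t,y_J\rangle\le-\Lambda_t\tau^2+\frac{\Lambda_tB}{A}\cdot\frac\tau2=\Lambda_t\Big(\frac Bn-\tau^2\Big)\le0.$$
For a generator $G(J',l,k)$ with $J'\ne J$, (9) and (12) give
$$\langle R_t,G(J',l,k)\rangle\le-\Lambda_tB_{J'}+(2\Lambda_t+i_t^4)B_{J'}/4\le0.$$
For the remaining generators,
$$\langle R_t,G(J,l,k)\rangle=\langle R_t,G(J,l,k)-G_t\rangle=\Lambda_t\langle\nu_{i_t},p_l-p_{i_t}\rangle+\langle\zeta_t,k-k_t\rangle.$$
If $l=i_t$, this vanishes by (12). Otherwise it is at most $-\Lambda_ti_t^2+4i_t^8<0$, by (8) and (12).

*The costs.* Consider $v_t=P_t+R_t-P_{t-1}$. Its $e_J$-component is zero and its $H$-component is $\varphi_t$. Write its component in the plane of $h$ and $u$ as
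$$\xi_th+\eta_tu=\Lambda_t\nu_{i_t}+\theta_tu+\rho_t.$$
Here $\theta_1=0$ and $\rho_1=\alpha_1(p_{i_1}-Bu)+n(\tau h+\tau^2u)$, while for $t\ge2$
$$\theta_t=(\alpha_{t-1}-\alpha_t)B,\qquad\rho_t=\alpha_tp_{i_t}-\alpha_{t-1}p_{i_{t-1}}.$$
We have $\theta_t\ge0$ and $\sum_t\theta_t\le B\le n$. Also $|\rho_1|\le3n$, and $|\rho_t|\le7(i_{t-1}^5+i_t^5)$ for $t\ge2$. So $|\rho_t|\le\Lambda_t/10$ for all $t$, and
$$|\xi_t|\le1.1\Lambda_t,\qquad0.9\Lambda_t\le\eta_t\le1.1\Lambda_t+\theta_t.$$

The $e$-component of $P_0$ is $b_0=n$. Choose $b_t=b_{t-1}+\eta_t$. Then $v_t$ is the sum of $\varphi_t$ and a vector of the form (7). Hence $P_t$ follows from $P_{t-1}$ by a step of cost at most $\eta_t+1\le2\Lambda_t+\theta_t$.

The total cost, including the step of Lemma 4, is at most $n+2^{72}n+n\le2^{73}n$. The $H$-component of $P_T$ is $z_T$, so Lemma 3(ii) completes the proof. ◄

We can now prove the main theorem.

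**Theorem 2.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. For every $m\ge3$ there are a complete CAT($-1$) space and an $m$-point subset $X$ of diameter less than $1$ such that*
$$c\,\varepsilon^{-2}\log m\le\log N(S(X),\varepsilon)\le\lceil2\varepsilon^{-2}\rceil\log m\qquad\text{for all }0<\varepsilon\le\varepsilon_0.$$

*Proof.* Take $Y_K$ and the set (6), with $K$ and $Z$ as above. The upper bound is Corollary 1.

Let $J\ge124$ and $n=2^{8J}$. By Lemmas 2 and 5, each word $w\in\{1,\dots,q\}^n$ gives a point $x_w\in S(X)\cap\mathbb B$. The $s$-th entry of its $H_J$-component is a multiple of $f_{w_s}$, with coefficient at least $1/(24\cdot2^{78}n)\ge2^{-83}/n$. If $w$ and $w'$ differ in more than $n/4$ places, then
$$d(x_w,x_{w'})\ge|x_w-x_{w'}|\ge2^{-84}n^{-1/2}.\tag{13}$$

We select words by the Gilbert–Varshamov argument. The number of words that differ from a given one in at most $n/4$ places is
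$$\sum_{r\le n/4}\binom nr(q-1)^r\le(3(q-1))^{n/4}\sum_{r=0}^n\binom nr3^{-r}=\Big(\tfrac43\,(3(q-1))^{1/4}\Big)^n\le q^{5n/6}.$$
For the last inequality, note that $\frac43\,3^{1/4}<1.76$. This is less than $2^{5/6}$, which settles $q=2$, and less than $3^{7/12}$, which settles $q\ge3$. A maximal family of words that pairwise differ in more than $n/4$ places therefore has at least $q^{n/6}\ge m^{n/12}$ members.

Put $\varepsilon_0=2^{-582}$. Given $\varepsilon\le\varepsilon_0$, choose the largest $J$ with $\varepsilon\le2^{-86}n^{-1/2}$. Then $J\ge124$ and $n>2^{-180}\varepsilon^{-2}$. By (13), the selected points have pairwise distances at least $4\varepsilon$. Hence
$$\log N(S(X),\varepsilon)\ge\frac n{12}\log m\ge2^{-184}\varepsilon^{-2}\log m.$$
◄

### 3.2. Hadamard manifolds and general geodesic constructions

At any fixed scale, the example can be made smooth and finite dimensional.

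**Theorem 3.** *Let $c,\varepsilon_0$ be the constants obtained in Theorem 2. For every $m\ge3$ and $0<\varepsilon\le\varepsilon_0$, there are a finite dimensional Hadamard manifold $M$ of sectional curvature at most $-1$ and an $m$-point set $X\subset M$ of diameter less than $1$ such that*
$$\log N(S(X),\varepsilon)\ge c\,\varepsilon^{-2}\log m.$$

*Proof.* For the given $\varepsilon$, the proof of Theorem 2 uses only finitely many steps. Replace $K$ by the cone generated by the vectors $P_t$ that occur in them. Replace $E$ by the span of these vectors, $Z$ and $a$. Each of the steps still satisfies Definition 3. We may thus assume that $E=\mathbb R^N$, and that $S(X)\subset Y_K$ contains a finite family of at least $\exp(c\,\varepsilon^{-2}\log m)$ points with pairwise distances at least $4\varepsilon$.

Let $\delta$ be the Euclidean distance to $K$, which is convex and $1$-Lipschitz. Let $\delta_j$ be its convolution with a smooth probability density supported in the ball of radius $j^{-2}$. The function $\phi_j=j\delta_j+1/j$ is smooth, positive and convex. It satisfies $\phi_j\ge j\delta$ everywhere and $\phi_j\le2/j$ on $K$. Put
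$$\psi_j(x)=\frac{\phi_j(x)}{\sqrt{1-|x|^2}}\qquad(x\in\mathbb B).$$

In the hyperboloid model, $\psi_j$ is the restriction of $F(x_0,x)=x_0\phi_j(x/x_0)$, $x_0>0$. This function is convex and homogeneous of degree one. A unit speed geodesic $\sigma$ of the hyperboloid satisfies $\sigma''=\sigma$, so
$$(F\circ\sigma)''\ge dF_\sigma(\sigma)=F\circ\sigma.$$
Thus $\operatorname{Hess}\psi_j\ge\psi_jg$. By Proposition 3, $M_j=(\mathbb B\times\mathbb R,\ g+\psi_j^2d\theta^2)$ is a Hadamard manifold of curvature at most $-1$. Denote its distance by $d_j$.

Define $\iota:Y_K\to M_j$ by $\iota(x)=(x,0)$ for $x\in\mathbb B$, and by $\iota(y')=(y,1)$ for $y\in\mathbb B\setminus K$. We claim that
$$d_j(\iota x,\iota y)\to d(x,y)\qquad\text{for all }x,y\in Y_K.\tag{14}$$
On a single level $\theta=\text{const}$, the distance $d_j$ equals $d_H$, since the projection onto $\mathbb B$ is $1$-Lipschitz. For different levels and any $k\in K\cap\mathbb B$,
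$$d_j((x,0),(y,1))\le d_H(x,k)+\psi_j(k)+d_H(k,y).$$
So the upper limit is at most the right side of (4), and these distances are bounded by some $L$.

Conversely, along a shortest curve from $(x,0)$ to $(y,1)$ the coordinate $\theta$ changes by $1$. The curve therefore passes over a point $k_j\in\mathbb B$ with $\psi_j(k_j)\le L$, and so $\delta(k_j)\le L/j$. Its length is at least $d_H(x,k_j)+d_H(k_j,y)$. The points $k_j$ stay in a compact subset of $\mathbb B$, and all their limit points lie in $K$. This gives the matching lower limit and proves (14).

Let $z=\gamma(x,y;t)$ in $Y_K$. Apply (1) in $M_j$ to $\iota x,\iota y,\iota z$. By (14) its right side tends to zero, so $d_j(\iota z,\gamma(\iota x,\iota y;t))\to0$. Using (2) and induction on the number of terms, we find for each $z\in S(X)$ points $z_j\in S(\iota X)\subset M_j$ with $d_j(z_j,\iota z)\to0$.

Apply this to the finite family above. For large $j$, the resulting points have pairwise distances greater than $3\varepsilon$, and $\iota X$ has diameter less than $1$. Take $M=M_j$ and the set $\iota X$. ◄

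For a set of diameter at most $1$, Theorem 1 approximates every point of $S(X)$ within $\varepsilon$ using $O(\varepsilon^{-2})$ applications of $\gamma$. Each of them is directed at a point of $X$. One might hope to need far fewer by also joining intermediate points to each other and reusing them. The entropy bound shows that, in the worst case, this saves at most a logarithmic factor.

**Corollary 2.** *Let $X$ be the three-point set of Theorem 2, let $0<\varepsilon\le\varepsilon_0/2$, and let $k\ge1$. Suppose that every point of $S(X)$ is within $\varepsilon$ of a point constructed from $X$ by at most $k$ applications of $\gamma$, each applied to any two points already available. Then $k\ge c'\varepsilon^{-2}/\log(1/\varepsilon)$, where $c'>0$ is an absolute constant.*

*Proof.* We may assume that $k\le\varepsilon^{-2}$ and that every construction has exactly $k$ applications, the last of which gives its result. Round each parameter $t$ down to a multiple of $\varepsilon/k$. All the points involved lie in $co(X)$, which has diameter less than $1$. By (2), the result therefore moves by at most $\varepsilon$. Counting the rounded constructions gives
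$$N(S(X),2\varepsilon)\le\big((k+3)^2(k/\varepsilon+1)\big)^k.$$
The logarithm of the right side is $O(k\log(1/\varepsilon))$, and Theorem 2 completes the proof. ◄

**Remark 1.** *No attempt has been made to optimize $c$ and $\varepsilon_0$. The manifold in Theorem 3 has to depend on $\varepsilon$, or the set $X$ has to move in it, because a fixed bounded subset of a finite dimensional Hadamard manifold has polynomial covering numbers. The theorem gives no uniform bound on the dimension and no lower bound on the curvature. We do not know the optimal entropy bound for Hadamard manifolds of one fixed dimension $n\ge3$.*
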